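\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Eopt}{E^{\mathrm{OPT}}}

\begin{document}
\title{A Short Proof of the Optimality of Clipping for User-Level Differentially Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the release of a sample mean under user-level $\varepsilon$-differential privacy, when users hold different numbers of bounded samples. Rameshwar and Tandon (2025) identified the clipping strategy that minimizes the sum of the worst-case bias and the expected magnitude of the Laplace noise. We give a short proof of their theorem, in all dimensions at once, using only the triangle inequality and one weighted average. No error formula for general clipping strategies is needed, and no optimization problem is solved. The proof also yields more: their strategy is optimal for this error metric among \emph{all} estimators, whether or not they are based on clipping.
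\end{abstract}

\section{Introduction}
This article concerns the private release of the mean of bounded scalar or vector samples. The privacy notion is user-level differential privacy (DP) \cite{dwork06,userlevel}, which protects all the samples of a user simultaneously. A user with many samples can move the mean a long way, so samples are commonly \emph{clipped} before noise is added. Clipping reduces the noise required, but introduces bias.

Amin et al.\ \cite{amin} studied this trade-off and showed that the best cap on contributions to a scalar sum is an order statistic whose rank is about $1/\varepsilon$. Huang et al.\ \cite{huang} derived a similar rule for vectors, and Epasto et al.\ \cite{epasto} proposed reweighting the samples of heavy users. Rameshwar and Tandon \cite{rt} allowed every sample its own clipping set, and found the choice with the least \emph{worst-case error} over all datasets \cite[Thm.~III.1]{rt}. Their proof, the only one we know of, analyzes $\ell_1$-projections onto a simplex, derives an expression for the error of every clipping strategy, normalizes the parameters by an exchange argument, and applies the KKT conditions to the resulting linear program. Scalars and vectors lead to different programs, and the last step is written out for scalars only.

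We prove the theorem without any of these steps. For samples in $\mathbb{R}^d$, twice the worst-case error of an estimator equals twice its bias plus $2d/\varepsilon$ times its sensitivity. When $2d/\varepsilon$ is an integer, this is exactly the bound that the triangle inequality places on the movement of the \emph{true} mean when $2d/\varepsilon$ users change their data. Changing the heaviest users therefore gives a lower bound on the error, and the strategy of \cite{rt} visibly attains it. Other values of $2d/\varepsilon$ are handled by averaging two consecutive integers.

The ingredients are standard. Changing users one at a time is the device behind group privacy and packing bounds \cite{hardt,vadhan}, and moving a sample across a diameter is used in \cite[Thm.~4.1]{huang}. Comparison with arbitrary functions of bounded sensitivity appears in the work of Cummings and Durfee \cite{cd}, whose construction for general scalar statistics has worst-case bias within a factor of $2$ of the best possible. Our contribution is the observation that the elementary two-point bound is exact in the setting of \cite{rt}.

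\section{Notation and Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$. Throughout, $\norm{\cdot}$ is the $\ell_1$-norm on $\mathbb{R}^d$, and $\mathbf{e}_1,\ldots,\mathbf{e}_d$ is the standard basis. For $0\le a\le b$, let
\[
\mathsf{A}_{a,b}:=\{\mathbf{x}\in[0,\infty)^d:\ a\le\norm{\mathbf{x}}\le b\}.
\]

\subsection{Problem Formulation}
The model is that of \cite{rt}. There are $L$ users, and user $\ell$ holds $m_\ell\ge1$ samples $\mathbf{x}^{(\ell)}_j$, $j\in[m_\ell]$, from the simplex $\cX:=\mathsf{A}_{0,U}$. The bound $U>0$ and the counts $m_\ell$ are fixed and public, and $\mathsf{D}$ is the set of all such datasets. We number the users so that $m_1\ge\cdots\ge m_L$, and put $m_\ell:=0$ for $\ell>L$. With $N:=\sum_\ell m_\ell$, the statistic to be released is
\[
f(\cD):=\frac1N\sum_{\ell\le L}\sum_{j\le m_\ell}\mathbf{x}^{(\ell)}_j .
\]
An \emph{estimator} is an arbitrary function $g:\mathsf{D}\to\mathbb{R}^d$.

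\subsection{Differential Privacy}
Write $\cD\sim\cD'$ if the two datasets differ in the samples of at most one user. A randomized mechanism $M$ is user-level $\varepsilon$-DP, for $\varepsilon>0$, if $\Pr[M(\cD)\in Y]\le e^\varepsilon\Pr[M(\cD')\in Y]$ whenever $\cD\sim\cD'$ and $Y$ is measurable.

\begin{definition}
The \emph{sensitivity} of an estimator $g$ is $\Delta_g:=\sup_{\cD\sim\cD'}\norm{g(\cD)-g(\cD')}$.
\end{definition}

If $\mathbf{Z}$ has $d$ independent zero-mean Laplace coordinates of scale $\Delta_g/\varepsilon$, then $g(\cD)+\mathbf{Z}$ is user-level $\varepsilon$-DP \cite{dwork06}, and $\mathbb{E}\norm{\mathbf{Z}}=d\Delta_g/\varepsilon$.

\subsection{The Worst-Case Error Metric}
The \emph{bias} of $g$ is $\beta(g):=\sup_{\cD\in\mathsf{D}}\norm{f(\cD)-g(\cD)}$. Its \emph{worst-case error} \cite[Eq.~(1)]{rt} is $E_g:=\beta(g)+\mathbb{E}\norm{\mathbf{Z}}$, that is,
\begin{equation}\label{eq:error}
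E_g=\beta(g)+\frac r2\,\Delta_g,\qquad\text{where } r:=\frac{2d}{\varepsilon}.
\end{equation}
We set $E_g=\infty$ if either term is infinite.

\section{Worst-Case Optimality of Clipping}
\subsection{On Clipping Strategies}
A clipping strategy assigns to each pair $(\ell,j)$ two numbers $0\le a^{(\ell)}_j\le b^{(\ell)}_j\le U$. It replaces $\mathbf{x}^{(\ell)}_j$ by an $\ell_1$-nearest point $\overline{\mathbf{x}}^{(\ell)}_j$ of the set $\mathsf{A}_{a^{(\ell)}_j,b^{(\ell)}_j}$, and returns
\[
\overline f(\cD):=\frac1N\sum_{\ell\le L}\sum_{j\le m_\ell}\overline{\mathbf{x}}^{(\ell)}_j .
\]
Ties between nearest points may be broken by any fixed rule that does not look at the other samples. Let $\mathsf{B}$ be the class of these estimators.

\subsection{On the Smallest Worst-Case Error}
Let $k:=\lceil r\rceil$ and $T_\varepsilon:=Um_k$. This is the threshold of \cite{rt}: it is the $k$-th largest of $Um_1,\ldots,Um_L$, unless $\varepsilon<2d/L$, in which case $k>L$ and $T_\varepsilon=0$. Let $R:=U/2$ if $d=1$, and $R:=U$ if $d\ge2$.

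\begin{theorem}\label{thm:main}
Let $f^\star\in\mathsf{B}$ have the parameters
\begin{align*}
a^{(\ell)}_j&=\max\Big\{\frac{Um_\ell-T_\varepsilon}{2m_\ell},0\Big\},\\
b^{(\ell)}_j&=\min\Big\{\frac{Um_\ell+T_\varepsilon}{2m_\ell},U\Big\}
\end{align*}
if $d=1$, and $a^{(\ell)}_j=0$, $b^{(\ell)}_j=\min\{T_\varepsilon/m_\ell,U\}$ if $d\ge2$. Then $f^\star$ minimizes $E_g$ over all estimators $g$, and in particular over $\mathsf{B}$. The minimum is
\begin{equation}\label{eq:opt}
\Eopt:=\frac RN\Big(\sum_{\ell<k}(m_\ell-m_k)+r\,m_k\Big).
\end{equation}
\end{theorem}

Optimality over $\mathsf{B}$ is the statement of \cite[Thm.~III.1]{rt}, and \eqref{eq:opt} agrees with the optimal errors reported there.\footnote{We refer to the version of \cite{rt} that gives separate parameters for $d=1$ and $d\ge2$.} We prove the lower and upper bounds as two lemmas.

\begin{lemma}\label{lem:lower}
Every estimator $g$ satisfies $E_g\ge\Eopt$.
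\end{lemma}
\begin{proof}
Assume $E_g<\infty$. Choose $\mathbf{p},\mathbf{q}\in\cX$ at distance $2R$, namely $0,U$ if $d=1$ and $U\mathbf{e}_1,U\mathbf{e}_2$ if $d\ge2$. For an integer $i\ge0$, let $\cD_i$ be the dataset in which all samples of the users $\ell\le i$ equal $\mathbf{q}$ and all other samples equal $\mathbf{p}$. Since $\cD_0\sim\cD_1\sim\cdots\sim\cD_i$, we have $\norm{g(\cD_i)-g(\cD_0)}\le i\Delta_g$, and so
\begin{equation}\label{eq:chain}
\frac{2R}{N}\sum_{\ell\le i}m_\ell=\norm{f(\cD_i)-f(\cD_0)}\le2\beta(g)+i\Delta_g .
\end{equation}
Average the cases $i=k-1$ and $i=k$ with the nonnegative weights $k-r$ and $r-k+1$, respectively. This gives
\[
\frac{2R}{N}\Big(\sum_{\ell<k}m_\ell+(r-k+1)m_k\Big)\le2\beta(g)+r\Delta_g,
\]
which reads $2\Eopt\le2E_g$.
\end{proof}

\begin{lemma}\label{lem:upper}
The estimator $f^\star$ satisfies $E_{f^\star}\le\Eopt$.
\end{lemma}
\begin{proof}
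Every point of $\cX$ is within distance $R$ of $\mathbf{c}$, where $\mathbf{c}:=U/2$ if $d=1$ and $\mathbf{c}:=\mathbf{0}$ if $d\ge2$. For $\ell\in[L]$, put $\theta_\ell:=\min\{m_k/m_\ell,1\}$. The clipping set of user $\ell$ is $[(1-\theta_\ell)U/2,\,(1+\theta_\ell)U/2]$ if $d=1$, and $\mathsf{A}_{0,\theta_\ell U}$ if $d\ge2$. In both cases it is the shrunken copy
\[
\cX_\ell:=\mathbf{c}+\theta_\ell(\cX-\mathbf{c}).
\]
A sample $\mathbf{x}$ is within $(1-\theta_\ell)R$ of the point $\mathbf{c}+\theta_\ell(\mathbf{x}-\mathbf{c})\in\cX_\ell$, and a nearest point of $\cX_\ell$ is no farther away. Hence
\[
\beta(f^\star)\le\frac RN\sum_{\ell\le L}m_\ell(1-\theta_\ell)=\frac RN\sum_{\ell<k}(m_\ell-m_k).
\]
Changing the data of user $\ell$ moves $m_\ell$ clipped samples inside $\cX_\ell$, whose diameter is at most $2\theta_\ell R$. As $m_\ell\theta_\ell\le m_k$, we get $\Delta_{f^\star}\le2Rm_k/N$. Substituting both bounds in \eqref{eq:error} gives the claim.
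\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lemmas give $E_{f^\star}\le\Eopt\le E_g$ for every $g$. Taking $g=f^\star$ shows that $E_{f^\star}=\Eopt$.
\end{proof}

We add two remarks, neither of which is needed for the proof. The first concerns the closed-form objective that is minimized in \cite{rt}. With $w^{(\ell)}_j:=b^{(\ell)}_j-a^{(\ell)}_j$ if $d=1$ and $w^{(\ell)}_j:=2b^{(\ell)}_j$ if $d\ge2$, the expression in \cite[Prop.~III.1]{rt} is
\begin{align*}
\widetilde E_{\overline f}:={}&\frac1N\sum_{\ell,j}\max\big\{a^{(\ell)}_j,U-b^{(\ell)}_j\big\}\\
&+\frac{d}{\varepsilon N}\max_{\ell}\sum_{j}w^{(\ell)}_j .
\end{align*}
This can exceed $E_{\overline f}$, because clipping errors of opposite signs cancel. For example, clipping two scalar samples to $\{0\}$ and $\{U\}$ gives $\overline f\equiv U/2$, so that $E_{\overline f}=U/2$ while $\widetilde E_{\overline f}=U$. However, our argument shows that $f^\star$ minimizes $\widetilde E$ as well. Any $\mathbf{x}\in\cX$ reaches $\mathsf{A}_{a,b}$ by moving at most $\max\{a,U-b\}$ along a ray from the origin, and $w^{(\ell)}_j$ bounds the diameter of the clipping set. Thus $E_{\overline f}\le\widetilde E_{\overline f}$ on $\mathsf{B}$. For $f^\star$, the two per-sample quantities equal $(1-\theta_\ell)R$ and $2\theta_\ell R$. Therefore
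\[
\widetilde E_{f^\star}=\Eopt\le E_{\overline f}\le\widetilde E_{\overline f}\qquad\text{for all }\overline f\in\mathsf{B}.
\]

Second, once the clipping sets are written as $\cX_\ell$, the lemmas use only that $\cX$ lies in a ball of radius $R$ about $\mathbf{c}$ and contains two points at distance $2R$. Projection onto the sets $\cX_\ell$ is therefore optimal, with error \eqref{eq:opt}, for every compact sample space with these two properties. This includes all centrally symmetric compact sets, such as the cube $[0,U]^d$, for which $R=dU/2$.

\section{Conclusion}
We derived the optimal clipping theorem of \cite{rt} from two matching applications of the triangle inequality. The lower bound makes no use of the form of the estimator, so no other preprocessing of the data can achieve a smaller worst-case error.

The result concerns the metric \eqref{eq:error}, in which Laplace noise is scaled to the global sensitivity; it is not a lower bound for arbitrary DP mechanisms. A natural next question is to find the exact optimum for sample spaces whose radius exceeds half their diameter, where the two bounds above no longer meet.

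\end{document}
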